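\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}

\begin{document}
\title{Online False Discovery Rate Control Under Positive Dependence, Without Fixing Thresholds in Advance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
LORD and SAFFRON are known to control the false discovery rate (FDR) under positive, local dependence, provided that the procedure is monotone and that each threshold is fixed before any dependent p-value is seen. We prove an FDR bound that needs neither proviso. It contains the existing theorem, as well as the guarantees for LOND and Benjamini--Hochberg under positive dependence. We then measure what is gained. Suppose that the $t^{th}$ p-value may depend on its predecessors back to stage $t/c$, and that a fraction $\pi_0$ of the hypotheses are null. Rules that fix their thresholds in advance do no better in the long run than Benjamini--Hochberg at level $\alpha/(\pi_0+c-1)$. Our bound yields rules that approach level $\alpha/(1+\log c)$. As $\alpha\to0$, no valid online procedure with a limiting discovery rate can exceed level $\alpha/(\pi_0+\log c)$ to first order, so the logarithm is sharp. The bound also gives finite-sample FDR control for autoregressive Gaussian statistics, using lags of order $\log\log t$.
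\end{abstract}

\section{INTRODUCTION}

When all hypotheses are available at once, positive dependence is harmless for false discovery rate (FDR) control. The procedure of Benjamini and Hochberg (1995; BH) remains valid, with no correction, under positive regression dependence on a subset (PRDS; Benjamini and Yekutieli, 2001).

In \emph{online} testing, each hypothesis must be decided before the next one arrives. Foster and Stine (2008) proposed paying for tests out of a budget that discoveries replenish. Their idea led to generalized alpha investing (Aharoni and Rosset, 2014), to LORD (Javanmard and Montanari, 2018; Ramdas et al., 2017) and to SAFFRON (Ramdas et al., 2018). The original FDR guarantees for LORD and SAFFRON assume independence.

Two approaches to dependence have since developed. The first assigns summable weights to the tests. It includes LOND (Javanmard and Montanari, 2015), which is valid under PRDS (Zrnic et al., 2021), along with batch, revisable and e-value relatives (Zrnic et al., 2020; Fischer et al., 2024; Xu and Ramdas, 2024; Xu et al., 2026). Grandhi et al.\ (2026) give related rules for a known horizon. These methods can use every earlier rejection, but their weights must decay along an infinite stream.

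The second approach is to \emph{plan ahead}: each threshold is computed only from information given which its p-value is still valid (Zrnic et al., 2021). Fisher (2021) proved that planned, monotone versions of LORD and SAFFRON control the FDR under a conditional form of PRDS. That theorem is our starting point. Kuang et al.\ (2026) replace PRDS and monotonicity by quadrant dependence between each statistic and the rejection count, but still require validity given the information that sets the threshold. Planned rules can keep making discoveries at a steady rate. However, they must ignore the most recent results, which is costly when dependence has a long range.

Our main contribution is an FDR bound in which a threshold may depend on \emph{all} earlier p-values, and need not do so monotonically. The bound charges each test according to two monotone envelopes. Fisher's theorem and the guarantee for LOND correspond to two particular choices of envelope.

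We also show that the added generality raises the best achievable power. If dependence reaches from stage $t$ back to stage $t/c$, then planning ahead divides the effective level by a factor of about $c$. We reduce this factor to $1+\log c$, and prove a lower bound that matches it for sparse signals and small $\alpha$. The lower bound covers randomized and nonmonotone procedures. In particular, a positive limiting discovery rate is achievable if and only if $c$ is finite.

Section 2 fixes notation and recalls Fisher's theorem. Section 3 gives the main result and applies it to Gaussian time series. Section 4 describes two implementations, and Section 5 compares long-run power. Proofs that do not appear in the text are in the supplementary materials at the end.

\section{NOTATION \& PRELIMINARIES}

Let $P_1,P_2,\dots$ be p-values for hypotheses $H_1,H_2,\dots$, and let $\mathcal H_0$ index the true nulls. Write $\cR_t\subseteq\{1,\dots,t\}$ for the set rejected by stage $t$, and put $R_t=|\cR_t|$ and $R_0=0$. Then
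\[
\FDP(t)=\frac{|\mathcal H_0\cap\cR_t|}{1\vee R_t},\qquad \FDR(t)=\E[\FDP(t)].
\]
A threshold rule rejects $H_i$ when $P_i\le\alpha_i$, where $\alpha_i\in[0,1)$ is a function of $P_1,\dots,P_{i-1}$. All sets and functions below are taken to be measurable.

\subsection{LORD \& SAFFRON Estimates}

Given parameters $\lambda_i\in[0,1)$, define
\[
J_i=\frac{\one(P_i>\lambda_i)}{1-\lambda_i},\qquad
\widehat{\FDP}_\lambda(t)=\frac{\sum_{i\le t}\alpha_iJ_i}{1\vee R_t}.
\]
SAFFRON keeps this estimate below $\alpha$. LORD does the same with $1$ in place of $J_i$. Since $J_i\le1$ when $\lambda_i=0$, we treat LORD as the case $\lambda_i=0$.

\subsection{Planning Information}

With each test we associate a statistic $\I_i$ of the earlier p-values, called its \emph{planning information}. We always assume that $\lambda_i$ is a function of $\I_i$. The leading example is $\I_i=(P_1,\dots,P_{s_i})$, where $s_i<i$ is the last stage before the p-values on which $P_i$ may depend.

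\begin{condition}[Superuniformity given the plan]\label{c:cs}
For each $i\in\mathcal H_0$ there is an event $E_i$, determined by $\I_i$, on which $\Pb(P_i\le u\mid\I_i)\le u$ for all $u\ge0$. Moreover, $\Pb(\bigcup_{i\in\mathcal H_0}E_i^c)\le\delta$.
\end{condition}

We take $\delta=0$ everywhere except in Theorem \ref{t:main} and Section 3.2. A set $D\subseteq[0,1]^t$ is \emph{increasing} if $p\in D$ and $p'\ge p$ coordinatewise imply $p'\in D$.

\begin{condition}[Conditional PRDS]\label{c:prds}
For each $t$, each null $i\le t$ and almost every value of $\I_i$, the probability $\Pb\{(P_1,\dots,P_t)\in D\mid P_i=u,\I_i\}$ is nondecreasing in $u$ for every increasing set $D$.
\end{condition}

Both conditions hold, for example, when valid p-values arrive in independent batches, each batch is PRDS, and $\I_i$ consists of the earlier batches. When $\I_i$ is constant, they reduce to marginal validity and ordinary PRDS.

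\subsection{The Existing FDR Bound}

\begin{thm}[Fisher, 2021, Theorem 3]\label{t:fisher}
Assume Condition \ref{c:cs} with $\delta=0$, and Condition \ref{c:prds}. Suppose also that
\begin{enumerate}
\item (Planning) each $\alpha_i$ is a function of $\I_i$; and
\item (Monotonicity) each $R_t$ is a coordinatewise nonincreasing function of $(P_1,\dots,P_t)$.
\end{enumerate}
If $\widehat{\FDP}_\lambda(t)\le\alpha$ for all $t$, then $\FDR(t)\le\alpha$ for all $t$.
\end{thm}

\section{FDR CONTROL WITH UNPLANNED THRESHOLDS}

\subsection{Main Result}

Fix a stage $t$. We call a random variable \emph{nonincreasing given $\I_i$} if it can be written as $\varphi(\I_i;P_1,\dots,P_t)$, where $\varphi(\gamma;\cdot)$ is coordinatewise nonincreasing on $[0,1]^t$ for each $\gamma$. We define \emph{nondecreasing given $\I_i$} in the same way. The dependence on $\I_i$ is unrestricted.

\begin{condition}[Envelopes]\label{c:env}
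For each $i\le t$, there are finite, nonnegative random variables $A_i$ and $B_i$ such that $A_i$ is nonincreasing given $\I_i$, $B_i$ is nondecreasing given $\I_i$, and
\[
P_i\le A_i\le B_iR_t\qquad\text{whenever }i\in\cR_t.
\]
\end{condition}

This condition does not exclude any procedure, because the envelopes are ours to choose. For a threshold rule, we can take $A_i$ to be the supremum of $\alpha_i$ over larger p-value vectors with the same planning information. We can then take $B_i$ to be the supremum of $A_i/(1\vee R_t)$ over smaller vectors with the same planning information, provided that these suprema are measurable. Thus $B_i$ is the most that test $i$ could have cost per discovery, had the unplanned p-values been more significant.

\begin{thm}[FDR under positive dependence]\label{t:main}
Under Conditions \ref{c:cs}, \ref{c:prds} and \ref{c:env},
\[
\FDR(t)\le\delta+\E\Big[\sum_{i\le t,\ i\in\mathcal H_0}B_iJ_i\Big].
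\]
In particular, if $\sum_{i\le t}B_iJ_i\le\alpha-\delta$, then $\FDR(t)\le\alpha$.
\end{thm}

Theorem \ref{t:fisher} is the case $\delta=0$, $A_i=\alpha_i$ and $B_i=\alpha_i/(1\vee R_t)$. The general case rests on the following inequality, in which $0/0=0$.

\begin{lem}[Weighted superuniformity]\label{l:key}
Let $X$ be a random vector in $[0,1]^t$ with $\Pb(X_i\le u)\le u$ for all $u\ge0$. Suppose that $\Pb(X\in D\mid X_i=u)$ is nondecreasing in $u$ for every increasing set $D$. If $A$ is nonincreasing, $B$ is nondecreasing, and both take values in $[0,\infty)$, then for every $\lambda\in[0,1)$,
\[
\E\left[B(X)\frac{\one\{X_i\le A(X)\}}{A(X)}\right]\le\E[B(X)]\le\E\left[B(X)\frac{\one(X_i>\lambda)}{1-\lambda}\right].
\]
\end{lem}

For constant $B$, the first inequality is the dependency control lemma of Blanchard and Roquain (2008), whose telescoping argument goes back to Benjamini and Yekutieli (2001). For constant $A$, the two inequalities are the covariance steps in Fisher's proof. The point is that $A$ and $B$ can vary together. The telescoping argument uses only that the sets $\{A\le v\}$ are nested and increasing, and they remain so after intersection with a level set $\{B>y\}$.

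A convenient way to use the theorem is to plan a threshold \emph{curve}, and to let later rejections decide where it is evaluated.

\begin{cor}[Threshold curves]\label{c:curve}
Assume Conditions \ref{c:cs} and \ref{c:prds} with $\delta=0$. For each $i\le t$, let $f_i:\{1,2,\dots\}\to[0,\infty)$ be determined by $\I_i$, with $f_i(r)$ nondecreasing and $f_i(r)/r$ nonincreasing. Suppose that $P_i\le f_i(R_t)$ for every $i\in\cR_t$, and that $R_t$ is nonincreasing given $\I_i$ for every $i$ whose curve is not always zero. Then
\[
\FDR(t)\le\E\left[\frac{\sum_{i\le t}f_i(1\vee R_t)J_i}{1\vee R_t}\right].
\]
\end{cor}

\begin{proof}
Take $A_i=f_i(1\vee R_t)$ and $B_i=A_i/(1\vee R_t)$.
\end{proof}

Online thresholds $\alpha_i\le f_i(R_{i-1}+1)$ meet the requirement $P_i\le f_i(R_t)$. Flat curves give Theorem \ref{t:fisher}. Linear curves $f_i(r)=\alpha\gamma_ir$ with $\sum_i\gamma_i\le1$, constant $\I_i$ and $\lambda_i=0$ give the PRDS guarantees for LOND and BH. Section 4.2 uses curves that rise linearly and then level off.

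\subsection{Incorporating Autoregressive Statistics}

Fisher (2021) remarks that autoregressive statistics are approximately locally dependent. The allowance $\delta$ turns this remark into a guarantee, by setting aside an event of small probability in the manner of Berger and Boos (1994).

Let $Z_1,Z_2,\dots$ be jointly Gaussian with unit variances and unknown means $\mu_i$, and let $H_i$ state that $\mu_i\le0$. Put $\xi_i=\E[Z_i-\mu_i\mid Z_1,\dots,Z_{s_i}]$, and suppose we know constants $k_i\in[0,1)$ with $\mathrm{Var}(\xi_i)\le k_i^2$. Let $\bar\Phi$ be the standard normal upper tail function. For $\delta\in(0,\alpha)$, define
\[
b_i=\bar\Phi^{-1}\Big(\frac{\delta}{i(i+1)}\Big),\quad
\psi_i(z)=\min\Big\{z,\frac{z}{\sqrt{1-k_i^2}}\Big\},\quad
P_i=\bar\Phi\{\psi_i(Z_i-k_ib_i)\}.
\]

\begin{cor}\label{c:ar}
Suppose that $\mathrm{Cov}(Z_i,Z_j\mid Z_1,\dots,Z_{s_i})\ge0$ for all $i\in\mathcal H_0$ and all $j$. Any planned, monotone rule with $\I_i=(P_1,\dots,P_{s_i})$ and $\widehat{\FDP}_\lambda(t)\le\alpha-\delta$ satisfies $\FDR(t)\le\alpha$.
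\end{cor}

Stationary AR(1) errors with an unknown coefficient in $[0,\phi]$, where $0<\phi<1$, satisfy the covariance condition with $k_i=\phi^{i-s_i}$. For large $i$, take the lag $i-s_i=\lceil\log\log i/\log(1/\phi)\rceil$. Then $k_i\le1/\log i$ and $b_i=O(\sqrt{\log i})$, so the shift $k_ib_i$ tends to zero. No two statistics need to be independent.

\section{IMPLEMENTATIONS}

From here on, $\I_i=(P_1,\dots,P_{s_i})$ for a known, nondecreasing sequence with $0\le s_i<i$. We call a procedure \emph{valid} if $\FDR(t)\le\alpha$ for all $t$, under every distribution satisfying Conditions \ref{c:cs} and \ref{c:prds} with $\delta=0$.

\subsection{Improving the Final Batch}

Suppose that the stream ends with a batch of tests $i>n$, all having $s_i=n$. Take any planned, monotone rule that keeps $\widehat{\FDP}_\lambda\le\alpha$ on every p-value sequence. In the final batch, replace its thresholds $\alpha_i$ by
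\[
\alpha_i\,\frac{R_{i-1}+1}{1\vee R_n},
\]
capped at any value in $[\alpha_i,1)$. The new rule rejects everything that the old one does. It is neither planned nor, in general, monotone.

It is nevertheless valid. For $t>n$, take $B_i=\alpha_i/(1\vee R_n)$ for all $i\le t$. Take $A_i=\alpha_i$ for $i\le n$, and $A_i=B_i(1\vee R_t)$ for $i>n$. These satisfy Condition \ref{c:env}, since $R_n$ is nonincreasing and $R_t$ is nonincreasing given the first $n$ p-values. The sum $\sum_{i\le t}B_iJ_i$ is at most the old rule's estimate on the sequence $(P_1,\dots,P_n,1,\dots,1)$, which is at most $\alpha$.

\subsection{Stop-Loss Rules}

Choose $a>0$ and a schedule $u_1,u_2,\dots\in[0,1)$, and write $U_i=\sum_{j\le i}u_j$. Call stage $i$ \emph{live} if
\[
U_j\le a(1\vee R_{j-1})\qquad\text{for all }j\le i.
\]
The \emph{stop-loss rule} rejects $H_i$ when stage $i$ is live, $u_i>0$ and $P_i\le u_i$. It therefore follows the schedule for as long as the LORD budget at level $a$ can pay for it, counting \emph{all} earlier rejections. Stopping boundaries of a similar kind appear in ordered testing (Farcomeni and Finos, 2013; Lynch et al., 2017).

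We allow the schedule to depend on a pilot sample $P_1,\dots,P_n$, provided that $u_i=0$ whenever $s_i<n$.

\begin{prop}\label{p:stop}
Suppose that, for some constant $C\ge1$, we always have $U_i\le C(a\vee U_{s_i+1})$ for all $i$. Under Conditions \ref{c:cs} and \ref{c:prds} with $\delta=0$, the stop-loss rule satisfies $\FDR(t)\le a(1+\log C)$ for all $t$.
\end{prop}

The constant $C$ bounds the growth of total spending across one window of dependence. When $s_i=i-1$ we may take $C=1$, and the usual bound $a$ results.

\section{LONG-RUN POWER}

We compare valid procedures on a benchmark stream, in which the p-values are independent with common distribution function $G$. Assume that $G$ has a continuous, nonincreasing density $g$ on $(0,1]$, with $g(0+)=\infty$ and $\pi_0:=g(1)>0$. One-sided tests in a two-group Gaussian shift model have this form, with $\pi_0$ equal to the null proportion.

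The ratio $u/G(u)$ increases strictly from $0$ to $1$. For $x\in(0,1)$, let $v_x$ solve $v_x/G(v_x)=x$, and put $\rho(x)=G(v_x)$. Offline BH at level $x$ rejects a limiting fraction $\rho(x)$ of the hypotheses (Genovese and Wasserman, 2002).

A class of procedures \emph{attains level $x$} if, for every $\varepsilon>0$, one of its members satisfies
\[
\Pb\Big\{\lim_{t\to\infty}R_t/t\text{ exists and is at least }\rho(x)\Big\}\ge1-\varepsilon
\]
on the benchmark stream. That member may be tailored to $G$. We consider the supremum of the attained levels for two classes, with $\sup\emptyset=0$.
\begin{itemize}
\item $x_{\rm plan}$ refers to planned rules that have $\lambda_i$ bounded away from one and keep $\widehat{\FDP}_\lambda\le\alpha$ on every p-value sequence. These include the planning-ahead versions of LORD and SAFFRON in Zrnic et al.\ (2021) and Fisher (2021), with a fixed $\lambda$.
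\item $x_{\rm all}$ refers to all valid procedures that decide $H_i$ irrevocably from $P_1,\dots,P_i$ and independent randomization, and never reject a p-value equal to one.
\end{itemize}

\begin{thm}[The cost of positive, local dependence]\label{t:power}
Let $\alpha<\pi_0$ and $c=\limsup_{t\to\infty}t/s_t$. If $1<c<\infty$, then the following three results hold.
\begin{enumerate}
\item (Planned rules) $x_{\rm plan}\le\alpha/(\pi_0+c-1)$.
\item (Stop-loss rules) $x_{\rm all}\ge\alpha/(1+\log c)$. Every smaller level is attained by a family of valid stop-loss rules that does not depend on $G$.
\item (All rules) $\limsup_{\alpha\to0}x_{\rm all}/\alpha\le1/(\pi_0+\log c)$.
\end{enumerate}
Part 2 also holds for $c=1$. If $c=\infty$, then $x_{\rm all}=0$.
\end{thm}

For sparse signals, where $\pi_0$ is close to one, Parts 2 and 3 identify the optimal divisor for small $\alpha$ as $1+\log c$. For every $G$, they determine it to within the additive gap $1-\pi_0$. With sparse signals and $c=10$, planning ahead divides $\alpha$ by about $10$, whereas stop-loss rules divide it by about $3.3$. For $c=100$, the divisors are about $100$ and $5.6$.

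A finite $c>1$ arises when batch boundaries grow geometrically, or when each analysis reuses a fixed fraction of the accumulated data. Summable weights do not help there. LOND, and any other procedure in our class that is valid under PRDS alone, is valid for $s_t\equiv0$. By the last statement of the theorem, such procedures attain no positive level.

\section{CONCLUSION}

Under positive dependence, FDR control does not require thresholds to be monotone or to be fixed before dependent p-values are seen. It is enough to budget for monotone envelopes. Doing so reduces the cost of a dependence window from linear to logarithmic in $c$, and the logarithm cannot be removed.

Our power results have limits. The gain in long-run level concerns windows that grow in proportion to time, and not bounded lags. Stop-loss rules establish what is attainable, but they halt permanently after a poor run, and we have not tuned them for short streams. Part 3 of Theorem \ref{t:power} concerns small $\alpha$ and procedures whose discovery fraction converges. Closing the gap $1-\pi_0$ remains open.

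\appendix
\section{SUPPLEMENTARY MATERIALS}

\subsection{Proofs for Section 3}

\begin{proof}[Proof of Lemma \ref{l:key}]
Since $B=\int_0^\infty\one(B>y)\,dy$, it suffices to treat $B=\one_D$ for an increasing set $D$. Whenever $\Pb(X_i\le v)>0$, let $Q_v$ be the law of $X$ given $X_i\le v$. Averaging the hypothesis over $u\le v$ shows that, for any increasing set $D'$, $Q_v(D')$ is nondecreasing in $v$. In particular, $Q_v(D')\le\Pb(X\in D')$.

Fix $\theta>1$. For $k\in\mathbb Z$, let $D_k=D\cap\{A\le\theta^k\}$, which is an increasing set. On $D_k\setminus D_{k-1}$ we have $\one(X_i\le A)/A\le\theta\,\one(X_i\le\theta^k)/\theta^k$. By superuniformity,
\[
\E\left[\one_D\frac{\one(X_i\le A)}{A}\right]\le\theta\sum_k\{Q_{\theta^k}(D_k)-Q_{\theta^k}(D_{k-1})\},
\]
where the sum is over those $k$ with $\Pb(X_i\le\theta^k)>0$. The event $A=0$ contributes nothing, because $\Pb(X_i=0)=0$.

Consider a finite range $k_0\le k\le k_1$ of these indices. For $k>k_0$ we have $Q_{\theta^k}(D_{k-1})\ge Q_{\theta^{k-1}}(D_{k-1})$. The sum over this range is therefore at most $Q_{\theta^{k_1}}(D_{k_1})\le\Pb(X\in D)$. Enlarging the range and letting $\theta\downarrow1$ proves the first inequality.

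For the second, $\Pb(X\in D,X_i\le\lambda)\le\Pb(X\in D)\Pb(X_i\le\lambda)\le\lambda\Pb(X\in D)$. Hence $\Pb(X\in D,X_i>\lambda)\ge(1-\lambda)\Pb(X\in D)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
For null $i$, we have $P_i>0$ almost surely on $E_i$. If also $i\in\cR_t$, then $A_i>0$ and $1/R_t\le B_i/A_i$. Since $\FDP(t)\le1$, almost surely
\[
\FDP(t)\le\one\Big(\bigcup_{i\in\mathcal H_0}E_i^c\Big)+\sum_{i\le t,\ i\in\mathcal H_0}\one(E_i)B_i\frac{\one(P_i\le A_i)}{A_i}.
\]
In the $i^{th}$ summand, condition on $\I_i$. Then $\lambda_i$ is constant, and $A_i$ and $B_i$ are monotone functions of $(P_1,\dots,P_t)$. On $E_i$, the conditional law meets the hypotheses of Lemma \ref{l:key}. The conditional expectation of the summand is thus at most $\E[B_iJ_i\mid\I_i]$. Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:ar}]
Each $P_i$ is a strictly decreasing function of $Z_i$. Conditioning on $\I_i$ is therefore the same as conditioning on $Z_1,\dots,Z_{s_i}$. Given these and $Z_i=z$, the vector $(Z_1,\dots,Z_t)$ is Gaussian. Its covariance does not depend on $z$, and its mean is coordinatewise nondecreasing in $z$ when $i$ is null. This gives Condition \ref{c:prds}.

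Let $E_i=\{\xi_i\le k_ib_i\}$, so that $\sum_i\Pb(E_i^c)\le\sum_i\bar\Phi(b_i)=\delta$. Put $\sigma_i^2=1-\mathrm{Var}(\xi_i)\in[1-k_i^2,1]$, and note that $\psi_i(z)\le z/\sigma_i$ for all $z$. For null $i$, on $E_i$ we have $P_i\ge\bar\Phi\{(Z_i-\mu_i-\xi_i)/\sigma_i\}$. The right side is uniform given $\I_i$, so Condition \ref{c:cs} holds. Now apply Theorem \ref{t:main} with $A_i=\alpha_i$ and $B_i=\alpha_i/(1\vee R_t)$.
\end{proof}

\subsection{Proof of Proposition \ref{p:stop}}

Set $\lambda_i=0$ and
\[
f_i(r)=u_i\min\{1,ar/U_i\}\,\one(\text{stage }s_i+1\text{ is live}),
\]
with $f_i=0$ when $u_i=0$. If $s_i\ge n$, then $\I_i$ determines the schedule and $R_0,\dots,R_{s_i}$, and hence determines $f_i$. If $s_i<n$, then $f_i$ is always zero.

For a fixed schedule, induction on the stage shows that lowering p-values preserves every live stage and every rejection. So $R_t$ is nonincreasing given $\I_i$ whenever $s_i\ge n$. If $i\in\cR_t$, then stage $i$ is live and $U_i\le aR_t$, which gives $P_i\le u_i=f_i(R_t)$. Corollary \ref{c:curve} therefore applies.

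Let $L$ be the last live stage up to $t$, with $L=0$ if there is none. Put $r=1\vee R_t$ and $y=a\vee U_L$, so that $ar\ge y$. If $i\le t$ and $f_i\ne0$, then $s_i+1\le L$, and so $U_i\le Cy$. For such $i$,
\[
\frac{f_i(r)}{r}=\frac{au_i}{ar\vee U_i}\le a\int_{U_{i-1}}^{U_i}\frac{dz}{y\vee z}.
\]
The sum over $i$ is at most $a\int_0^{Cy}dz/(y\vee z)=a(1+\log C)$.\qed

\subsection{Proof of Theorem \ref{t:power}, Part 1}

On the benchmark stream, $\E[J_i\mid P_1,\dots,P_{i-1}]=\{1-G(\lambda_i)\}/(1-\lambda_i)\ge\pi_0$. The strong law for bounded martingale differences gives, almost surely,
\[
R_t=\sum_{i\le t}G(\alpha_i)+o(t),\qquad \sum_{i\le t}\alpha_iJ_i\ge\pi_0\sum_{i\le t}\alpha_i-o(t).
\]
Let $n=s_t$, and replace $P_{n+1},\dots,P_t$ by ones. This leaves $\alpha_1,\dots,\alpha_t$ unchanged and produces no rejections after stage $n$. The budget constraint on the modified sequence implies
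\begin{equation}\label{e:budget}
\sum_{i\le n}\alpha_iJ_i+\sum_{n<i\le t}\alpha_i\le\alpha(1\vee R_n).
\end{equation}

Suppose that $R_t/t\to r\ge\rho(x)$, and pass to a subsequence along which $t/s_t\to c$. The averages of $G(\alpha_i)$ over $i\le n$ and over $n<i\le t$ both tend to $r$. By concavity of $G$, the corresponding averages of $\alpha_i$ are at least $G^{-1}(r)-o(1)$. Dividing (\ref{e:budget}) by $n$ gives $(\pi_0+c-1)G^{-1}(r)\le\alpha r$. Since $G^{-1}(r)/r\ge x$, the result follows.\qed

\subsection{Proof of Theorem \ref{t:power}, Part 2}

\emph{Construction.} Fix $x<x_1<x_2<a<\alpha/(1+\log c)$. Choose $\eta>0$ and $C'<C$ such that $c^{1+\eta}<C'$ and $a(1+\log C)\le\alpha$. For a pilot size $n$, let $G_n$ be the empirical distribution function of $P_1,\dots,P_n$. Define
\[
\hat v=\sup\{v\in[0,1]:v\le x_1G_n(v)\},\qquad i_0=\max\{i:s_i<n\}.
\]
Here $\hat v\le x_1<1$, and $i_0$ is finite because $c<\infty$. Put $w(y)=\min\{1,(y/N)^\eta\}$ and $W_i=\sum_{j\le i}w(j)$, where $N=N(n)$ is large enough that $W_{i_0}\le1/n$. In particular, $i_0/N\to0$ as $n\to\infty$. Use the schedule
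\[
u_i=\hat v\,w(i)\,\one(i>i_0).
\]

\emph{Validity.} The function $w$ is nondecreasing, and $w(\kappa y)\le\kappa^\eta w(y)$ for $\kappa\ge1$. For $i>i_0$, taking $\kappa=(i+1)/s_i$ gives
\[
W_i\le\int_0^{i+1}w\le\kappa^{1+\eta}\int_0^{s_i}w\le\kappa^{1+\eta}W_{s_i}.
\]
Once $n$ is large, $\kappa^{1+\eta}\le C'$ for all $i>i_0$, and $1/n\le a(C/C'-1)$. Then, whatever the pilot sample,
\[
U_i\le C'\hat vW_{s_i}\le C'(U_{s_i}+W_{i_0})\le C(a\vee U_{s_i}).
\]
For $i\le i_0$ we have $U_i=0$. The rule is therefore valid by Proposition \ref{p:stop}.

\emph{Power.} By the Glivenko--Cantelli theorem and the strict monotonicity of $u/G(u)$, we have $\hat v\in[v_x,v_{x_2}]$ with probability tending to one. Condition on such a pilot sample. Let $Y_j=\sum_{i_0<i\le j}\one(P_i\le u_i)$. For $k\ge1$, let $j_k$ be the first $j$ with $U_j>ak$.

If $j$ is the first stage that is not live, then $k=1\vee Y_{j-1}$ satisfies $j_k\le j$, and so $Y_{j_k-1}\le k$. The probability of ever stopping is thus at most $\sum_{k\ge1}\Pb(Y_{j_k-1}\le k)$. Each $Y_{j_k-1}$ is a sum of independent Bernoulli variables. Since $u_i$ is nondecreasing and $G(u)/u$ is decreasing, its mean $m_k$ satisfies
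\begin{equation}\label{e:mean}
m_k\ge(ak-u_{j_k})\frac{G(u_{j_k})}{u_{j_k}}.
\end{equation}
For $ak>1$, this is at least $(ak-1)/x_2$. Because $a>x_2$, Chernoff's inequality gives $\Pb(Y_{j_k-1}\le k)\le e^{-\zeta k}$ for $k\ge k_0$, where $\zeta>0$ and $k_0$ depend only on $a$ and $x_2$.

For each fixed $k$, we claim that $u_{j_k}\to0$ as $n\to\infty$, uniformly in $\hat v$. Indeed, $u_{j_k}\ge\epsilon$ forces $j_k\ge\epsilon^{1/\eta}N$. For large $n$, every $i\in[j_k/2,j_k)$ would then exceed $i_0$ and have $u_i\ge2^{-\eta}\epsilon$, contradicting $U_{j_k-1}\le ak$. As $G(u)/u\to\infty$ when $u\to0$, (\ref{e:mean}) gives $m_k\to\infty$. Hence $\Pb(Y_{j_k-1}\le k)\to0$ for each $k$.

Together, these two bounds show that the probability of ever stopping tends to zero, uniformly over $\hat v\in[v_x,v_{x_2}]$. If the rule never stops, then $R_t/t\to G(\hat v)\ge\rho(x)$ almost surely.\qed

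\subsection{Proof of Theorem \ref{t:power}, Part 3 and the Case $c=\infty$}

We construct a positively dependent stream that imitates the benchmark up to a random stage, after which true discoveries cease. Harmonic lower bounds and adversarial non-nulls have precedents in Guo and Rao (2008) and Su (2018). The additional constraints here are PRDS and agreement with the benchmark.

\begin{lem}\label{l:lower}
Let $n=t_0<t_1<\dots<t_K$, with $s_{t_K}\le n$. Let $M'\ge M\ge\pi_0$, and put $z=\int_0^1(g\wedge M)$ and $q=z/(M'+KM)$. Every procedure in the class defining $x_{\rm all}$ satisfies
\begin{align*}
\alpha\ge{}&(1-Kq)\,\E\left[\frac{1}{1\vee R_n}\sum_{i\in\cR_n}\frac{\pi_0}{g(P_i)}\right]\\
&+qz\sum_{k=1}^K\E\left[\frac{1}{1\vee R_{t_k}}\sum_{i\in\cR_{t_k}\setminus\cR_{t_{k-1}}}\min\Big\{1,\frac{M'}{g(P_i)}\Big\}\right],
\end{align*}
where the expectations are taken under the benchmark.
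\end{lem}

\begin{proof}
\emph{Construction.} Note that $z<1$ and $Kq<1$. Put $z'=\int_0^1(g\wedge M')\in[z,1]$. Independently label each $i\le n$ as null with probability $\pi_0$, and each $i\in(n,t_K]$ as null with probability $z$. Independently of the labels, draw $T\in\{0,\dots,K\}$ with $\Pb(T=k)=q$ for each $k\ge1$.

Given the labels and $T$, the p-values are independent. For $i\le n$, a null p-value is uniform and a non-null has density $(g-\pi_0)/(1-\pi_0)$. For $i>t_K$, the hypothesis is non-null and $P_i=1$. For $i\in(t_{j-1},t_j]$ and $T=k$, a null has density $h_{jk}$, and the laws are as follows.
\[
\begin{array}{lll}
 & \text{null density }h_{jk} & \text{non-null}\\[2pt]
k>j & (g\wedge M)/z & \text{density }(g-zh_{jk})/(1-z)\\
k=j & (g\wedge M')/z' & \text{density }(g-zh_{jk})/(1-z)\\
0<k<j & 1 & P_i=1\\
k=0 & \big(1-q\sum_{l=1}^Kh_{jl}\big)/(1-Kq) & P_i=1
\end{array}
\]
These are probability densities, because $z\le z'$ and $q\sum_{l=1}^Kh_{jl}\le q(M'+KM)/z=1$.

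\emph{The two conditions hold.} Fix the labels. Each of the first $n$ p-values is independent of all other p-values. Every null p-value is exactly uniform, by the choice of $h_{j0}$. As $s_i\le n$ for $i\le t_K$, each $P_i$ is independent of $\I_i$, and Condition \ref{c:cs} holds. For Condition \ref{c:prds}, it suffices to show that $X=(P_{n+1},\dots,P_{t_K})$ is PRDS.

For $k\ge1$ the density $h_{jk}$ is nonincreasing, whereas $h_{j0}$ is nondecreasing. Every coordinate of $X$, null or not, is therefore stochastically largest when $T=0$. Fix a null $i\in(t_{j-1},t_j]$ and an increasing set $D$. Let $\varphi_k(v)$ be the probability, given $T=k$, that $X$ lies in $D$ once its entry $P_i$ is replaced by $v$. By conditional independence, $\varphi_k$ is nondecreasing and $\varphi_k\le\varphi_0$.

Since $P_i$ is uniform, the weights $\omega_k(v)=\Pb(T=k\mid P_i=v)$ equal $qh_{jk}(v)$ for $k\ge1$, and these are nonincreasing in $v$. For $v<v'$,
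\begin{align*}
\Pb(X\in D\mid P_i=v)&=\sum_{k\ge0}\omega_k(v)\varphi_k(v)\\
&\le\varphi_0(v')-\sum_{k\ge1}\omega_k(v)\{\varphi_0(v')-\varphi_k(v')\}\\
&\le\varphi_0(v')-\sum_{k\ge1}\omega_k(v')\{\varphi_0(v')-\varphi_k(v')\}\\
&=\Pb(X\in D\mid P_i=v').
\end{align*}
Thus $\FDR(t_K)\le\alpha$ for every labeling, and hence also on average over labelings.

\emph{The resulting FDR.} Condition on $T=k$, and treat the labels as random. Then $P_1,\dots,P_{t_k}$ are independent with density $g$, so the decisions up to stage $t_k$ have their benchmark distribution. After that stage every non-null p-value equals one. All later rejections are therefore false, and $\FDP(t_K)\ge\FDP(t_k)$.

Now condition also on $P_1,\dots,P_{t_k}$ and on the procedure's randomization. If $k=0$, an index $i\le n$ is null with probability $\pi_0/g(P_i)$. If $k\ge1$, an index $i\in(t_{k-1},t_k]$ is null with probability
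\[
\frac{zh_{kk}(P_i)}{g(P_i)}\ge z\min\Big\{1,\frac{M'}{g(P_i)}\Big\}.
\]
Counting only the false rejections among these indices, and averaging over $T$, proves the lemma.
\end{proof}

Fix $K$ and $\beta>1$ with $\beta^K<c$, and set $t_k=\lfloor\beta^kn\rfloor$. There are arbitrarily large $n$ with $s_{t_K}\le n$: choose a large $t$ with $t/s_t>\beta^K$, and take $n=\lfloor t/\beta^K\rfloor$. We let $n\to\infty$ along such values. Suppose that level $x$ is attained, and write $\rho=\rho(x)$. Take a procedure for which $R_t/t$ converges to some $r\ge\rho$ with probability at least $1-\varepsilon$, and work on that event.

\medskip
\emph{Part 3.} Assume for now that $g(v_x)\ge M'$. Put $\ell(v)=1/\{g(v)\vee M'\}$, which is nondecreasing. Let $b=\ell(v_x)$ and
\[
d=\E\{b-\ell(P_1)\}_+=\int_0^{v_x}(b-1/g)\,g=b\rho-v_x\ge0.
\]
Let $S$ be one of the index intervals $(0,n]$ or $(t_{k-1},t_k]$. Since $\ell(P_i)\ge b-\{b-\ell(P_i)\}_+$, the strong law gives
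\[
\liminf_n\frac1{|S|}\sum_{i\in S\cap\cR_{t_K}}\ell(P_i)\ge br-d\ge r(b-d/\rho)=rx
\]
almost surely on our event. We have $1/g\ge\ell$ and $\min\{1,M'/g\}=M'\ell$. Also, $R_{t_k}/t_k\to r$ and $(t_k-t_{k-1})/t_k\to1-1/\beta$. Apply Fatou's lemma to the bound in Lemma \ref{l:lower}, and let $\varepsilon\to0$. This gives
\begin{equation}\label{e:Lambda}
\alpha\ge x\Lambda,\qquad \Lambda=(1-Kq)\pi_0+qzM'K(1-1/\beta).
\end{equation}

Choose $x_0>0$ with $g(v_{x_0})\ge M'$, so that (\ref{e:Lambda}) applies to every attained level $x\le x_0$. If $\alpha<x_0\Lambda$, then $x_0$ is not attained, and so no larger level is attained either. Hence $x_{\rm all}\le\alpha/\Lambda$ for all sufficiently small $\alpha$.

It remains to choose the constants. As $M'\to\infty$, we have $\Lambda\to\pi_0+z^2K(1-1/\beta)$. As $M\to\infty$, we have $z\to1$. Finally, take $\beta=c_1^{1/K}$ with $1<c_1<c$, let $K\to\infty$, and let $c_1\uparrow c$. Then $K(1-1/\beta)\to\log c$. So $\Lambda$ can be made arbitrarily close to $\pi_0+\log c$, which proves Part 3.

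\medskip
\emph{The case $c=\infty$.} Now $K$ and $\beta$ are unrestricted. Take $M=\pi_0$, so that $z=\pi_0$ and $Kq=K\pi_0/(M'+K\pi_0)$. Let $\tau=\Pb\{g(P_1)>M'\}$, with $M'$ large enough that $\tau<\rho$. Use the inequality $\min\{1,M'/g\}\ge1-\one(g>M')$ in Lemma \ref{l:lower}, and drop the first term. The strong law and Fatou's lemma give
\[
\alpha\ge(1-\varepsilon)\,Kq\,\pi_0\,(1-1/\beta)(1-\tau/\rho).
\]
Let $\varepsilon\to0$, $K\to\infty$, $\beta\to\infty$ and $M'\to\infty$, in that order. We obtain $\alpha\ge\pi_0$, contrary to assumption. No positive level is attained.\qed

\section*{REFERENCES}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aharoni, E. and Rosset, S. (2014). Generalized $\alpha$-investing: definitions, optimality results and application to public databases. \emph{JRSS B}, 76.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{JRSS B}, 57.

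Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Annals of Statistics}, 29.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{JASA}, 89.

Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. \emph{Electronic Journal of Statistics}, 2.

Farcomeni, A. and Finos, L. (2013). FDR control with pseudo-gatekeeping based on a possibly data driven order of the hypotheses. \emph{Biometrics}, 69.

Fischer, L., Xu, Z. and Ramdas, A. (2024). An online generalization of the (e-)Benjamini--Hochberg procedure. arXiv:2407.20683.

Fisher, A. (2021). Online false discovery rate control for LORD \& SAFFRON under positive, local dependence. arXiv:2110.08161.

Foster, D. P. and Stine, R. A. (2008). $\alpha$-investing: a procedure for sequential control of expected false discoveries. \emph{JRSS B}, 70.

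Genovese, C. and Wasserman, L. (2002). Operating characteristics and extensions of the false discovery rate procedure. \emph{JRSS B}, 64.

Grandhi, A., Guo, W., Loh, J. M. and Sarkar, S. (2026). False discovery rate control in ordered sequential testing: rejection-count and fallback procedures. arXiv:2611.20490.

Guo, W. and Rao, M. B. (2008). On control of the false discovery rate under no assumption of dependency. \emph{Journal of Statistical Planning and Inference}, 138.

Javanmard, A. and Montanari, A. (2015). On online control of false discovery rate. arXiv:1502.06197.

Javanmard, A. and Montanari, A. (2018). Online rules for control of false discovery rate and false discovery exceedance. \emph{Annals of Statistics}, 46.

Kuang, Q., Gang, B. and Xia, Y. (2026). SCORE: a unified framework for overshoot refund in online FDR control. arXiv:2601.20386.

Lynch, G., Guo, W., Sarkar, S. K. and Finner, H. (2017). The control of the false discovery rate in fixed sequence multiple testing. \emph{Electronic Journal of Statistics}, 11.

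Ramdas, A., Yang, F., Wainwright, M. J. and Jordan, M. I. (2017). Online control of the false discovery rate with decaying memory. arXiv:1710.00499.

Ramdas, A., Zrnic, T., Wainwright, M. J. and Jordan, M. I. (2018). SAFFRON: an adaptive algorithm for online control of the false discovery rate. arXiv:1802.09098.

Su, W. J. (2018). The FDR-linking theorem. arXiv:1812.08965.

Xu, Z., Fischer, L. and Ramdas, A. (2026). Improving online FDR procedures via online analogs of e-closure and compound e-values. arXiv:2603.24792.

Xu, Z. and Ramdas, A. (2024). Online multiple testing with e-values. arXiv:2311.06412.

Zrnic, T., Jiang, D. L., Ramdas, A. and Jordan, M. I. (2020). The power of batching in multiple hypothesis testing. arXiv:1910.04968.

Zrnic, T., Ramdas, A. and Jordan, M. I. (2021). Asynchronous online testing of multiple hypotheses. \emph{JMLR}, 22.
\par}

\end{document}
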